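\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rk}{rk}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\Mn}{\mathrm{M}^{\natural}}

\title[Tropical Gaussian laws and the entropy map]{Tropical Gaussian laws and the image of the entropy map in valued fields}
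\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
El Maazouz proved that the valuation of a Gaussian vector over a local field has tail function $q^{-\varphi}$, where $\varphi$ is a multiaffine tropical polynomial whose coefficients, the entropies, are supermodular. We characterize all integer coefficient vectors and all real $q>1$ for which $q^{-\varphi}$ is a tail function on $\Z^d$. The coefficients must be $\Mn$-convex, and this condition is sufficient exactly when $q\ge d-1$. Over a dense value group, only the laws of first Poisson points on a tree remain. We then show that, over every non-archimedean valued field, a strictly supermodular vector is an entropy vector if and only if it is the valuation of a complete flag. This extends to the whole supermodular cone if the residue field has at least $\binom{d}{\lfloor d/2\rfloor}$ elements, and no subexponential bound suffices. Earlier work required an infinite residue field. Finally, for random valuations that are independent and identically distributed in every orthonormal frame, we classify the marginals and show that marginal and entropy determine the tropicalization.
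\end{abstract}

\maketitle

\section{Introduction and notation}

The valuations of the coordinates of a Gaussian vector over a local field follow a law that is encoded by one tropical polynomial. This paper asks which tropical polynomials encode a law, and which ones come from Gaussians. We start with the real counterpart of these questions.

Throughout, $[d]=\{1,\dots,d\}$. For $I\subset[d]$ we write $e_I$ for its indicator vector, $v_I=\sum_{i\in I}v_i$, and $Ii=I\cup\{i\}$.

\subsection{Real and non-archimedean Gaussian distributions}
A centered Gaussian vector $X\in\R^d$ with covariance $\Sigma$ satisfies
\[
\E\exp\Big(-\tfrac12\sum_i t_iX_i^2\Big)=\Big(\sum_{I\subset[d]}\det(\Sigma_I)\prod_{i\in I}t_i\Big)^{-1/2},\qquad t_i\ge0 .
\]
Thus the entropies of the subvectors $X_I$ determine the law of $(|X_1|,\dots,|X_d|)$. It is harder to decide which other powers, or other polynomials, give Laplace transforms. Griffiths \cite{Gri} and Bapat \cite{Bap} found the matrices $\Sigma$ for which every negative power does. For the spanning tree polynomial $T_G$ of a graph, Scott and Sokal \cite{SS} showed that $T_G^{-\beta}$ is a Laplace transform exactly when $G$ has no $K_3$ minor, if $0<\beta<\frac12$, and exactly when $G$ has no $K_4$ minor, if $\frac12<\beta<1$.

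Now let $K$ be a field with a nontrivial real valuation $\val$, valuation ring $\Ocal$, residue field $\Bbbk$ and value group $\Gamma$. We scale so that $\Gamma$ is either $\Z$ or dense in $\R$. The \emph{entropy map} $H$ sends a lattice $\Lambda=A\Ocal^d$, with $A\in\GL_d(K)$, to the vector with coordinates
\begin{equation}\label{eq:entropy}
h_I(\Lambda)=\min_{|J|=|I|}\val\det A_{I\times J},\qquad I\subset[d].
\end{equation}
By a \emph{set function} we mean a real vector $h=(h_I)_{I\subset[d]}$ with $h_\emptyset=0$. Its tropical polynomial is
\[
\varphi_h(v)=\max_{I\subset[d]}(v_I-h_I),
\]
and we put $\varphi_\Lambda=\varphi_{H(\Lambda)}$. The supermodular cone $\Scal_d$ consists of the set functions with
\begin{equation}\label{eq:S}\tag{S}
h_{Si}+h_{Sj}\le h_S+h_{Sij}\qquad\text{for all $S$ and distinct $i,j\notin S$.}
\end{equation}
Over a local field, the non-degenerate Gaussian measures of Evans \cite{Ev} are the uniform measures on lattices. Our starting point is the main theorem of \cite{EM}.

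\begin{theorem}[El Maazouz]\label{thm:EM}
For every $K$ we have $\im(H)\subset\Scal_d$. If $K$ is local, $q=|\Bbbk|$ and $X$ is uniform on $\Lambda$, then $\Prob(\val X\ge v)=q^{-\varphi_\Lambda(v)}$ for all $v\in\Z^d$.
\end{theorem}

For $d=2$ the resulting laws correspond to the integer supermodular functions \cite{ET}. For $d=3$ and $\Gamma=\R$ the image of $H$ is computed in \cite{EM}, where its description in general is posed as a problem. The strongest later result is due to Al Ahmadieh, Rinc\'on, Vinzant and Yu. Write $p_I(A)=\det A_{I\times[|I|]}$ for the flag minors of $A$, and let
\[
\Fcal_d(K)=\big\{(\val p_I(A))_I : A\in\GL_d(K),\ p_I(A)\ne0\text{ for all }I\big\}
\]
be the set of valuations of complete flags in $K^d$. Their results \cite[Theorem 3.2 and Lemma 3.4]{ARVY} give $\im(H)=\Scal_d\cap\Fcal_d(K)$ when $\Bbbk$ is infinite and the valuation has a splitting. This excludes all local fields. They expect an extension to sufficiently large finite residue fields \cite[Remark 3.6]{ARVY}.

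\subsection{Main results}
We first give a converse to the tail formula of Theorem \ref{thm:EM}. Let $h$ be a $\Gamma$-valued set function and let $q>1$ be any real number. We call $(h,q)$ \emph{admissible} if some random vector $V\in\R^d$ satisfies
\[
\Prob(V\ge v)=q^{-\varphi_h(v)}\qquad\text{for all }v\in\Gamma^d .
\]
When $\Gamma=\Z$ we round down and take $V\in\Z^d$.

A set function is \emph{$\Mn$-convex} if it satisfies \eqref{eq:S} and, for all $S$ and distinct $i,j,k\notin S$,
\begin{equation}\label{eq:P}\tag{P}
\min(h_{Si}+h_{Sjk},\ h_{Sj}+h_{Sik},\ h_{Sk}+h_{Sij})\ \text{ is attained at least twice.}
\end{equation}
If $h$ is also integer valued and $v\in\Z^d$, then $J\mapsto\varphi_h(v+e_J)-\varphi_h(v)$ is the rank function of a matroid $M_v$ (see Section \ref{sec:background}). We write $\chi_M$ for the characteristic polynomial of a matroid $M$.

We say that $h$ is of \emph{tree type} if the numbers $u_{ij}=h_{ij}-h_i-h_j$ are nonnegative, satisfy $u_{ik}\ge\min(u_{ij},u_{jk})$ for distinct $i,j,k$, and
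\begin{equation}\label{eq:T}\tag{T}
h_{Ii}=h_I+h_i+\max_{j\in I}u_{ij}\qquad\text{for all $I$ and $i\notin I$.}
\end{equation}
Here an empty maximum is $0$.

\begin{theorem}\label{thm:tail}
Let $h$ be a $\Gamma$-valued set function on $[d]$ and let $q>1$. In {\rm(i)--(iii)} assume $\Gamma=\Z$.
\begin{enumerate}[label={\rm(\roman*)}]
\item The pair $(h,q)$ is admissible if and only if $h$ is $\Mn$-convex and $\chi_{M_v}(q)\ge0$ for all $v\in\Z^d$. In that case
\[
\Prob(V=v)=q^{-\varphi_h(v+e_{[d]})}\,\chi_{M_v}(q).
\]
\item Every integer $\Mn$-convex function on $[d]$ forms an admissible pair with $q$ if and only if $q\ge d-1$.
\item Let $h$ be $\Mn$-convex. Then $(h,2)$ is admissible if and only if every $M_v$ is binary. For $2<q<3$, the pair $(h,q)$ is admissible if and only if no $M_v$ has a minor $U_{2,4}$ or $M(K_4)$.
\item Suppose that $\Gamma$ is dense, or that $\Gamma=\Z$ and $q<2$. Then $(h,q)$ is admissible if and only if $h$ is of tree type.
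\end{enumerate}
\end{theorem}

The ranges $1<q<2$ and $2<q<3$ mirror the two ranges of Scott and Sokal. The theorem decides when the tail formula defines a ``tropical Gaussian'' \cite{Tr} over a field that is not local. In particular it corrects a remark in \cite[\S5]{EM}; see Example \ref{ex:dense}.

Next we sharpen supermodularity. For $h\in\Scal_d$ and $1\le m\le d$, let $G_m(h)$ be the graph on the $m$-subsets of $[d]$ that joins $Si$ and $Sj$ when \eqref{eq:S} is strict. Let $c(h)$ be the largest number of connected components of any $G_m(h)$. Then $c(h)\le\binom{d}{\lfloor d/2\rfloor}$, and $c(h)=1$ in the interior of $\Scal_d$.

\begin{theorem}\label{thm:image}
Let $K$ be any valued field as above.
\begin{enumerate}[label={\rm(\roman*)}]
\item We have $\Scal_d\cap\Fcal_d(K)\subset\im(H)$. Conversely, if $h\in\im(H)$ and $|\Bbbk|\ge c(h)$, then $h\in\Fcal_d(K)$.
\item Consequently $\im(H)$ and $\Fcal_d(K)$ always agree in the interior of $\Scal_d$, and they agree on all of $\Scal_d$ if $|\Bbbk|\ge\binom{d}{\lfloor d/2\rfloor}$.
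\item If $\Bbbk$ is finite and $d=|\Bbbk|+1$, some $h\in\im(H)\setminus\Fcal_d(K)$ has $c(h)=|\Bbbk|+1$. If $|\Bbbk|=2^n$ and $d\ge5(n+1)$, then $\im(H)\not\subset\Fcal_d(K)$.
\end{enumerate}
\end{theorem}

So the bound in (i) is sharp for every finite residue field, and a bound in terms of $d$ alone must be exponential. Over local fields we also obtain a formula for the size of the interior fibers of $H$ (Corollary \ref{cor:fiber}).

Finally, \cite[\S5]{EM} asks for a notion of Gaussian measure on fields that are not locally compact. We keep only the data that tropicalization sees. A \emph{valuation} on $E=\bigoplus_{n\ge1}Ke_n$ is a map $\nu:E\to\R\cup\{\infty\}$ with
\[
\nu(ax)=\val a+\nu(x),\qquad \nu(x+y)\ge\min(\nu(x),\nu(y)).
\]
A random valuation is \emph{Gaussian with marginal $\rho$} if, for every $n$ and every $\Ocal$-basis $x_1,\dots,x_n$ of $\Ocal^n$, the random variables $\nu(x_1),\dots,\nu(x_n)$ are independent with law $\rho$. The model case is $\nu(x)=\val\sum_i x_iZ_i$, with $K$ local and the $Z_i$ independent and uniform on $\Ocal$. The definition also allows the $Z_i$ to lie in an extension field or an ultrametric normed space.

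\begin{theorem}\label{thm:kac}
Let $\nu$ be Gaussian with marginal $\rho$, and put $F(t)=\rho([t,\infty])$. Let $\Lambda=A\Ocal^d$, and let $V_i$ be the value of $\nu$ on the $i$th row of $A$.
\begin{enumerate}[label={\rm(\roman*)}]
\item With $\varphi_m(v)=\max_{|I|=m}(v_I-h_I(\Lambda))$, we have
\[
\Prob(V\ge v)=\prod_{m=1}^dF\big(\varphi_m(v)-\varphi_{m-1}(v)\big),\qquad v\in\R^d.
\]
\item If $\Bbbk$ is infinite or $\Gamma$ is dense, the possible marginals are exactly the Dirac measures.
\item If $\Gamma=\Z$ and $|\Bbbk|=q<\infty$, the possible marginals are exactly those with
\[
F(t)=\prod_{j\ge1}q^{-\max(0,\lceil t-\gamma_j\rceil)}
\]
for a sequence $\gamma_1\le\gamma_2\le\cdots$ in $\R\cup\{\infty\}$. Then $\Prob(V\ge v)=\prod_jq^{-\varphi_\Lambda(\lceil v-\gamma_je_{[d]}\rceil)}$. Factors with $\gamma_j=\infty$ are read as $1$.
\end{enumerate}
\end{theorem}

The tail formula of Theorem \ref{thm:EM} is the case $\gamma=(0,\infty,\infty,\dots)$. Section \ref{sec:background} collects known facts. Theorems \ref{thm:tail}, \ref{thm:image} and \ref{thm:kac} are proved in Sections \ref{sec:tail}, \ref{sec:image} and \ref{sec:general}.

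\section{Background on lattices, discrete convexity and matroids}\label{sec:background}

\subsection{Lattices}
Let $\mm$ be the maximal ideal of $\Ocal$. Finitely generated torsion-free $\Ocal$-modules are free. So the projection $\Lambda_I$ of a lattice $\Lambda$ to the coordinates in $I$ is a lattice, and $h_I(\Lambda)$ is the valuation of the determinant of any of its bases.

Let $w$ be a permutation of $[d]$ and write $w[m]=\{w(1),\dots,w(m)\}$. A matrix $A$ is \emph{$w$-triangular} if $A_{w(l),m}=0$ for $l<m$. Column elimination over $\Ocal$ gives every lattice a $w$-triangular representative. Let $A$ be one, and put $S=w[m-1]$, $i=w(m)$, $j=w(m+1)$. The zero pattern of $A$ gives
\begin{gather}
p_{Si}=\pm p_SA_{i,m},\qquad p_{Sj}=\pm p_SA_{j,m},\qquad p_{Sij}=\pm p_SA_{i,m}A_{j,m+1},\label{eq:minors}\\
h_{w[l]}=\val p_{w[l]}\ \text{ for all }l,\qquad h_{Sj}=h_S+\min(\val A_{j,m},\val A_{j,m+1}),\label{eq:hermite}
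\end{gather}
where $p=p(A)$ and $h=H(A\Ocal^d)$. This is the computation behind supermodularity in \cite{EM}.

\subsection{Discrete convexity}
Conditions \eqref{eq:S} and \eqref{eq:P} together are equivalent to $\Mn$-convexity in Murota's sense, that is, to the gross substitutes property of $-h$; see \cite[Theorem 10]{RGP} and \cite[Theorem 3.2]{Mu16}. If $h$ is integer valued and $\Mn$-convex, its conjugate $\varphi_h$ is submodular on $\Z^d$ \cite[Theorem 8.12]{Mu03}. Raising one coordinate of $v\in\Z^d$ by $1$ raises $\varphi_h$ by $0$ or $1$. Hence $M_v$ is a matroid.

\begin{example}\label{ex:nullity}
For a matroid $M$ on $[d]$, the function $h_I=|I|-\rk(I)$ is $\Mn$-convex, since rank functions are $\Mn$-concave \cite{Mu16}. From $\rk(I)\le\rk(I\cap J)+|I\setminus J|$ we get $\varphi_h(e_J)=\rk(J)$, so $M_0=M$. Suppose that $\Gamma=\Z$ and that $M$ is the matroid of the coordinate forms on a subspace $C\subset\Bbbk^d$. Then $h$ is the entropy vector of the lattice $\{x\in\Ocal^d: x\bmod\mm\in C\}$.
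\end{example}

\subsection{Characteristic polynomials}
We refer to \cite{Ox} for matroids. For $M$ with ground set $T$,
\[
\chi_M(q)=\sum_{J\subset T}(-1)^{|J|}q^{\rk(T)-\rk(J)} .
\]
This vanishes if $M$ has a loop, and is unchanged by adding parallel elements. We have
\[
\chi_{U_{2,n}}(q)=(q-1)(q-n+1),\qquad \chi_{M(K_4)}(q)=(q-1)(q-2)(q-3),
\]
and the projective geometry of rank $r$ over $\F_b$ has $\chi(q)=\prod_{i=0}^{r-1}(q-b^i)$. By Tutte's theorem, a matroid is binary if and only if it has no $U_{2,4}$ minor. The following facts are classical \cite{CR,Ox78}. We recall short proofs.

\begin{lemma}\label{lem:chi}
Let $M$ be a matroid on $[d]$ and $q>1$. Then $\chi_M(q)\ge0$ in each of these cases:
\begin{enumerate}[label={\rm(\alph*)}]
\item $q\ge d-1$;
\item $q=2$ and $M$ is binary;
\item $q\ge2$ and $M$ has no minor $U_{2,4}$ or $M(K_4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
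We may assume that $M$ is loopless, of rank $r$.

(a) We have $\chi_M(q)=(q-1)\sum_i(-1)^if_iq^{r-1-i}$, where $f_i$ counts the $i$-element faces of the reduced broken circuit complex \cite{Bry}. This simplicial complex has at most $d-1$ vertices, so $f_{i+1}\le(d-1)f_i$. The terms of the alternating sum are therefore nonincreasing in absolute value.

(b) Represent $M$ in $\F_2^r$. By inclusion--exclusion, $\chi_M(2)$ counts the linear forms that vanish on no element.

(c) Such an $M$ is the cycle matroid of a graph $G$ without a $K_4$ minor, and every nonempty simple graph of this kind has a vertex $x$ of degree at most two \cite{Ox}. Up to a power of $q$, $\chi_M$ is the chromatic polynomial $P_G$. We show $P_G(q)\ge0$ by induction on the number of vertices, and may assume that $G$ is simple. According to the degree of $x$, the value $P_G$ is $qP_{G-x}$, or $(q-1)P_{G-x}$, or $(q-2)P_{G-x}+P_{G'}$. Here $G'$ arises by contracting both edges at $x$. Each is nonnegative by induction.
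\end{proof}

\section{Tail functions given by tropical polynomials}\label{sec:tail}

Fix $q>1$. For disjoint $S,T\subset[d]$, define the \emph{reduced minor} of $h$ on $T$ by
\[
g_J=h_{S\cup J}-h_S-\sum_{j\in J}(h_{Sj}-h_S),\qquad J\subset T.
\]
It vanishes on singletons, and it is supermodular if $h$ is. We label the elements of $T$ by $1,2,\dots$. Condition \eqref{eq:S} says that $g_{12}\ge0$ whenever $|T|=2$. Condition \eqref{eq:P} says that $\min(g_{12},g_{13},g_{23})$ is attained at least twice whenever $|T|=3$.

\begin{lemma}\label{lem:box}
Let $(h,q)$ be admissible, and let $g$ be $h$ or one of its reduced minors, with ground set $T$. For $v\in\Gamma^T$, $0<\varepsilon\in\Gamma$ and $L\subset T$,
\[
B_L(v,\varepsilon):=\sum_{J\subset L}(-1)^{|J|}q^{-\varphi_g(v+\varepsilon e_J)}\ge0 .
\]
\end{lemma}

\begin{proof}
For $g=h$, the sum is the probability that $V\ge v$ and $V_i<v_i+\varepsilon$ for all $i\in L$. For a reduced minor, define $v'\in\Gamma^d$ by $v'_j=v_j+h_{Sj}-h_S$ on $T$, by $v'_j=N$ on $S$, and by $v'_j=-N$ elsewhere. For large $N\in\Gamma$, only sets between $S$ and $S\cup T$ can attain the maximum in $\varphi_h(v'+\varepsilon e_J)$. Hence
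\[
\varphi_h(v'+\varepsilon e_J)=N|S|-h_S+\varphi_g(v+\varepsilon e_J)\qquad\text{for all }J\subset L,
\]
and the inequality for $g$ follows from the one for $h$.
\end{proof}

The next statement is a probabilistic relative of the theorem that submodularity of the indirect utility forces gross substitutes \cite{AM}.

\begin{proposition}\label{prop:necessary}
If $(h,q)$ is admissible, for any $\Gamma$, then $h$ is $\Mn$-convex.
\end{proposition}

\begin{proof}
Suppose that a two-element reduced minor has $g_{12}=-\delta<0$. Take $v=(-\delta,-\delta)$. Then $\varphi_g$ vanishes at $v$, $v+\delta e_1$ and $v+\delta e_2$, and equals $\delta$ at $v+\delta e_{12}$. So $B_{12}(v,\delta)=-1+q^{-\delta}<0$, contrary to Lemma \ref{lem:box}. This proves \eqref{eq:S}.

Suppose that a three-element reduced minor has $g_{23}=a$ and $\min(g_{12},g_{13})=a+\delta$ with $\delta>0$. By \eqref{eq:S} we have $a\ge0$ and $g_{123}\ge g_{12}+g_{13}\ge2a+2\delta$. Take $v=(a+\delta,a,a)$. At each of the points $v$, $v+\delta e_2$ and $v+\delta e_3$, all terms of $\varphi_g$ are at most $a+\delta$, with equality for $I=\{1\}$. At $v+\delta e_{23}$, the term $I=\{2,3\}$ equals $a+2\delta$. Hence
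\[
B_{23}(v,\delta)\le-q^{-a-\delta}+q^{-a-2\delta}<0 .
\]
This contradiction proves \eqref{eq:P}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail} {\rm(i)--(iii)}]
(i) By Proposition \ref{prop:necessary} we may assume that $h$ is $\Mn$-convex. Put $Q=q^{-\varphi_h}$. The definition of $M_v$ gives
\[
B_{[d]}(v,1)=q^{-\varphi_h(v+e_{[d]})}\chi_{M_v}(q).
\]
If $V$ exists, the left side is $\Prob(V=v)$. Conversely, suppose that these numbers are nonnegative. Their sum over the box $v+\{0,\dots,N-1\}^d$ telescopes to $\sum_J(-1)^{|J|}Q(v+Ne_J)$. This tends to $Q(v)$ as $N\to\infty$, because $\varphi_h(v+Ne_J)\ge v_i+N-h_i$ for $i\in J$. So they define a measure on $\Z^d$ with tail function $Q$. Its total mass is $1$, since $Q(v)=1$ when all coordinates of $v$ are sufficiently negative.

(ii) For $q\ge d-1$, combine (i) with Lemma \ref{lem:chi}(a). For $1<q<d-1$, apply Example \ref{ex:nullity} to $U_{2,d}$, whose characteristic polynomial is negative at $q$.

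(iii) Sufficiency follows from (i) and Lemma \ref{lem:chi}(b),(c). For necessity, let $M'=(M_v/C)|L$ be a minor of $M_v$. Then $\chi_{M'}(q)$ is a positive multiple of $B_L(v+e_C,1)$, so it is nonnegative. This excludes $U_{2,4}$ when $1<q<3$, and $M(K_4)$ when $2<q<3$.
\end{proof}

The construction in the next proof is a shock model in the spirit of Marshall and Olkin \cite{MO}.

\begin{proposition}\label{prop:tree}
If $h$ is of tree type, then for every $q>1$ there is a random vector $V$ with $\Prob(V\ge v)=q^{-\varphi_h(v)}$ for all $v\in\R^d$.
\end{proposition}

\begin{proof}
After a translation we may assume $h_i=0$ for all $i$. Take $d$ copies $R_1,\dots,R_d$ of $[0,\infty)$, and identify the points of height $t$ on $R_i$ and $R_j$ whenever $t<u_{ij}$. This is an equivalence relation because $u_{ik}\ge\min(u_{ij},u_{jk})$. On the resulting forest, place a Poisson process of intensity $\ln q$ with respect to length. Let $V_i$ be the height of its lowest point on $R_i$. Then $\Prob(V\ge v)=q^{-\ell(v)}$, where $\ell(v)$ is the length of the union of the segments $[0,v_i)\subset R_i$. We show that $\ell=\varphi_h$.

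Fix $I$ and add the segments with $i\in I$ one at a time. Segment $i$ contributes at least $v_i-\max_{j\in I,\,j<i}u_{ij}$ of new length. Summing and using \eqref{eq:T} gives $\ell(v)\ge v_I-h_I$.

For the reverse inequality, relabel so that $v_1\ge\dots\ge v_d$, and put $m_i=\max_{j<i}u_{ij}$. When all segments are added in this order, segment $i$ contributes exactly $\max(0,v_i-m_i)$. Let $I=\{i:v_i>m_i\}$. By \eqref{eq:T} we have $h_I\le\sum_{i\in I}m_i$. Hence $\ell(v)=\sum_{i\in I}(v_i-m_i)\le v_I-h_I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail} {\rm(iv)}]
Sufficiency is Proposition \ref{prop:tree}. Conversely, let $(h,q)$ be admissible. Then $h$ is $\Mn$-convex, and \eqref{eq:S} and \eqref{eq:P} with $S=\emptyset$ give the two conditions on the $u_{ij}$. It remains to prove \eqref{eq:T}.

Let $g$ be a three-element reduced minor. By \eqref{eq:P} we can label it so that $g_{12}=b$ and $g_{13}=g_{23}=a$ with $b\ge a\ge0$. By \eqref{eq:S}, the number $\delta=g_{123}-a-b$ is nonnegative. Suppose that $\delta>0$. Our hypothesis provides $\varepsilon\in\Gamma$ with $0<\varepsilon\le\delta$ and $q^\varepsilon<2$.

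At $v=(b,b,a)$, the terms of $\varphi_g$ with $|I|=2$ all equal $b$, those with $|I|\le1$ are at most $b$, and the remaining one is $b-\delta$. Therefore $\varphi_g(v+\varepsilon e_J)=b+\varepsilon\min(|J|,2)$ for all $J$. With $x=q^{-\varepsilon}\in(\frac12,1)$ we get
\[
B_{123}(v,\varepsilon)=q^{-b}(1-x)(1-2x)<0,
\]
contrary to Lemma \ref{lem:box}. So $g_{123}=a+b$. Equivalently, $g_{ijk}=g_{jk}+\max(g_{ij},g_{ik})$ for every labelling.

In terms of $\Delta_i(I)=h_{Ii}-h_I$, we have shown that
\[
\Delta_i(Sjk)=\max\big(\Delta_i(Sj),\Delta_i(Sk)\big)
\]
for all $S$ and distinct $i,j,k\notin S$. Induction on $|I|\ge1$ gives $\Delta_i(I)=\max_{j\in I}\Delta_i(\{j\})$, which is \eqref{eq:T}.
\end{proof}

We deduce a non-archimedean counterpart of the Griffiths--Bapat theorem.

\begin{corollary}
Let $K$ be local with $|\Bbbk|=q$, and let $Q_\Lambda=q^{-\varphi_\Lambda}$ on $\Z^d$.
\begin{enumerate}[label={\rm(\alph*)}]
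\item The power $Q_\Lambda^s$ is a tail function for all $s>0$ if and only if $H(\Lambda)$ is of tree type.
\item Let $s>0$. If $s$ is an integer or $q^s\ge d-1$, then $Q_\Lambda^s$ is a tail function for every $\Lambda\subset K^d$. If $s$ is not an integer and $d\ge(q^{\lceil s\rceil+1}-1)/(q-1)$, this fails for some $\Lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem \ref{thm:tail}(iv), applied with $q^s<2$, and from Proposition \ref{prop:tree}. For integer $s$, take the coordinatewise minimum of $s$ independent copies of $\val X$. By Theorem \ref{thm:EM} and Proposition \ref{prop:necessary}, $H(\Lambda)$ is $\Mn$-convex, so Theorem \ref{thm:tail}(ii) covers $q^s\ge d-1$.

For the last claim, apply Example \ref{ex:nullity} to the projective geometry of rank $\lceil s\rceil+1$ over $\Bbbk$, with parallel elements added as needed. The product $\prod_{i=0}^{\lceil s\rceil}(q^s-q^i)$ is negative, since its last factor is negative and the others are positive.
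\end{proof}

\begin{remark}
For a Gaussian vector, $M_v$ is represented over $\Bbbk$ by the forms $x\mapsto\pi^{-v_i}x_i\bmod\mm$ on $\{x\in\Lambda:\val x\ge v\}$, where $\pi$ is a uniformizer. The formula for $\Prob(V=v)$ is then the point count of Crapo and Rota \cite{CR}. Terms of the same shape occur in zeta functions of arrangements and matroids \cite{JKU}. Theorem \ref{thm:tail} needs no representation. For example, the V\'amos matroid and any $q\ge7$ give a law on $\Z^8$ that comes from no local field Gaussian.
\end{remark}

\section{The image of the entropy map}\label{sec:image}

In this section $K$ is arbitrary. The first lemma is in substance \cite[Lemma 3.3]{ARVY}. We give a short proof by adjacent transpositions.

\begin{lemma}\label{lem:flag}
Suppose that all $p_I(A)$ are nonzero and that $h=(\val p_I(A))_I$ lies in $\Scal_d$. For each permutation $w$ there is a unique upper unitriangular matrix $R_w$ such that $AR_w$ is $w$-triangular. The lattice $AR_w\Ocal^d$ does not depend on $w$, and its entropy vector is $h$.
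\end{lemma}

\begin{proof}
Since the minors $p_{w[l]}(A)$ are nonzero, the LU decomposition gives existence and uniqueness of $R_w$. The matrix $A'=AR_w$ has the same flag minors as $A$. Let $a_1,\dots,a_d$ be its columns.

Put $S=w[m-1]$, $i=w(m)$, $j=w(m+1)$, and let $w'$ arise from $w$ by exchanging $i$ and $j$. By \eqref{eq:minors},
\[
\tau:=\frac{A'_{j,m+1}}{A'_{j,m}}=\pm\frac{p_S\,p_{Sij}}{p_{Si}\,p_{Sj}},
\]
and $\tau\in\Ocal$ by \eqref{eq:S}. Replacing $a_{m+1}$ by $a_{m+1}-\tau a_m$ produces a $w'$-triangular matrix, which must be $AR_{w'}$. This operation preserves the lattice. Adjacent exchanges connect all permutations, so the lattice is independent of $w$. Every subset of $[d]$ is of the form $w[l]$, so \eqref{eq:hermite} shows that its entropy vector is $h$.
\end{proof}

For the converse, fix a lattice $\Lambda$ with $H(\Lambda)=h$, and put $\bar\Lambda=\Lambda/\mm\Lambda$. The kernel $\Lambda^I$ of $\Lambda\to\Lambda_I$ is a direct summand of $\Lambda$. Its image $W_I\subset\bar\Lambda$ has codimension $|I|$.

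\begin{lemma}\label{lem:W}
{\rm(a)} Let $A$ be a representative of $\Lambda$. Then $\val p_I(A)=h_I$ if and only if the reductions of the first $|I|$ columns of $A$ span a complement of $W_I$ in $\bar\Lambda$.

{\rm(b)} The subspace $W_I$ depends only on the component of $I$ in $G_{|I|}(h)$.
\end{lemma}

\begin{proof}
(a) Equality holds if and only if these columns project to a basis of $\Lambda_I$. This can be tested in $\Lambda_I/\mm\Lambda_I=\bar\Lambda/W_I$.

(b) Suppose that \eqref{eq:S} is strict for $S,i,j$. Choose $w$ with $w[m-1]=S$, $w(m)=i$ and $w(m+1)=j$. Take a $w$-triangular representative $A$, with columns $a_l$. By \eqref{eq:minors} and \eqref{eq:hermite}, strictness means $\val A_{j,m}<\val A_{j,m+1}$. So $\tau=A_{j,m+1}/A_{j,m}$ lies in $\mm$. The module $\Lambda^{Si}$ has basis $a_{m+1},\dots,a_d$, and $\Lambda^{Sj}$ has basis $a_{m+1}-\tau a_m,a_{m+2},\dots,a_d$. These bases have the same reduction, so $W_{Si}=W_{Sj}$.
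\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:image} {\rm(i), (ii)}]
The first inclusion is Lemma \ref{lem:flag}. Now let $h=H(\Lambda)$ and $|\Bbbk|\ge c(h)$. We choose $x_1,\dots,x_d\in\bar\Lambda$ successively, so that $x_1,\dots,x_m$ span a complement of every $W_I$ with $|I|=m$.

Suppose that $x_1,\dots,x_{m-1}$ are chosen, and let $|I|=m$. Since $W_I\subset W_{I\setminus\{i\}}$ for $i\in I$, the space $W_I+\langle x_1,\dots,x_{m-1}\rangle$ is a hyperplane. By Lemma \ref{lem:W}(b), at most $c(h)$ hyperplanes arise in this way. They do not cover $\bar\Lambda$. This is clear if $\Bbbk$ is infinite. If $|\Bbbk|=b$, their union has at most $b(b^{d-1}-1)+1<b^d$ elements. Choose $x_m$ outside the union.

Lifts of $x_1,\dots,x_d$ form a basis of $\Lambda$. By Lemma \ref{lem:W}(a), its flag minors have valuations $h_I$. This proves (i), and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:image} {\rm(iii)}]
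Let $d=|\Bbbk|+1$ and $0\ne\pi\in\mm$. Choose $B\in\Ocal^{d\times d}$ such that the pairs $(B_{i1},B_{i2})$ reduce to representatives of the $d$ points of $\mathbb P^1(\Bbbk)$. Residue classes are infinite, so we can also arrange that all $p_I(B)$ are nonzero. Let $h$ be the entropy vector of
\[
B\diag(1,1,\pi^N,\pi^{2N},\dots,\pi^{(d-2)N})\,\Ocal^d .
\]
Then $h_i=h_{ij}=0$. For large $N$, formula \eqref{eq:entropy} gives
\[
h_I=\val p_I(B)+\binom{|I|-1}{2}N\val\pi\qquad(|I|\ge2).
\]
So for large $N$ all inequalities \eqref{eq:S} with $S\ne\emptyset$ are strict, while $G_1(h)$ has no edges. Thus $c(h)=d$. If $h=(\val p_I(A))_I$, the ratios $z_i=A_{i2}/A_{i1}$ satisfy $\val(z_i-z_j)=0$ for $i\ne j$. The $d$ elements $z_i-z_1\in\Ocal$ then have distinct residues, which is impossible.

Now let $|\Bbbk|=2^n$, $r=n+1$ and $d\ge5r$. We use the standard random construction of intersecting codes (cf.\ \cite{CL}). Choose $g_1,\dots,g_d\in\F_2^r$ independently and uniformly. For distinct nonzero linear forms $f,f'$, the probability that no $i$ has $f(g_i)=f'(g_i)=1$ is $(3/4)^d$. Since $4^r(3/4)^{5r}<1$, we can fix the $g_i$ so that every such pair has such an $i$.

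The $g_i$ then span $\F_2^r$. Moreover every hyperplane $\ker f$ is spanned by the $g_i$ that it contains. Otherwise some $f'\notin\{0,f\}$ vanishes on all of these, and $f'$ and $f+f'$ never both take the value $1$ on a $g_i$.

Let $M$ be the binary matroid of the $g_i$, and let $G$ be the $0/1$ matrix with rows $g_i$. Choose $0\neq\pi\in\mm$ with $2\in\pi\Ocal$, and put $\Lambda=G\Ocal^r+\pi\Ocal^d$. The Smith form over $\Z$ of the rows of $G$ indexed by $I$ has exactly $\rk(I)$ odd entries. Hence
\[
h_I:=h_I(\Lambda)=(|I|-\rk(I))\val\pi .
\]

Suppose that $h=(\val p_I(A))_I$. By Lemma \ref{lem:flag} we may assume $H(A\Ocal^d)=h$. Since all $h_i\ge0$, the entries of $A$ lie in $\Ocal$. Its reduction $\bar A$ has $p_I(\bar A)\ne0$ exactly when $I$ is independent in $M$. Let $b_i\in\Bbbk^r$ consist of the first $r$ entries of row $i$ of $\bar A$. The minors with $|I|=r$ show that the $b_i$ represent $M$. The minors with $|I|=r-1$ show that the last unit vector of $\Bbbk^r$ lies in no hyperplane spanned by vectors $b_i$.

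Any two representations of a binary matroid over the same field differ by a linear automorphism and a rescaling of the vectors \cite{BL}. So some $y\in\Bbbk^r$ lies in no hyperplane spanned by vectors $g_i$. But the $n+1$ coordinates of $y$ are linearly dependent over $\F_2$. Thus $f(y)=0$ for some nonzero form $f$ over $\F_2$, whose kernel is such a hyperplane. This is a contradiction.
\end{proof}

The same lemmas give information on the fibers of $H$, which \cite[\S4]{EM} also asks about. Over $\mathbb C((t))$ these fibers are the GGMS strata of \cite{Kam}. Over a local field, their sizes are governed by the valuations of a uniformly random flag.

\begin{corollary}\label{cor:fiber}
Let $K$ be local with $|\Bbbk|=q$, and let $h\in\im(H)$ lie in the interior of $\Scal_d$. Put $\mu_m=\min_{|I|=m}h_I$, and let $U$ be Haar distributed in $\GL_d(\Ocal)$. Then
\[
|H^{-1}(h)|=\Prob\big(\val p_I(U)=h_I-\mu_{|I|}\text{ for all }I\big)\cdot q^{(d-1)\mu_d-2\sum_{m<d}\mu_m}\prod_{j=1}^d\frac{1-q^{-j}}{1-q^{-1}} .
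\]
\end{corollary}

\begin{proof}
Put $\lambda_m=\mu_m-\mu_{m-1}$ and $D=\diag(\pi^{\lambda_1},\dots,\pi^{\lambda_d})$, with $\pi$ a uniformizer. By the Smith normal form, $\lambda_1\le\dots\le\lambda_d$, and every lattice in the fiber is $UD\Ocal^d$ for some $U\in\GL_d(\Ocal)$. Note that $\val p_I(UD)=\val p_I(U)+\mu_{|I|}$.

We claim that $H(UD\Ocal^d)=h$ if and only if $\val p_I(UD)=h_I$ for all $I$. Choose $w$ such that all $p_{w[m]}(U)$ are units.

If $H(UD\Ocal^d)=h$, then $\mu_m\le h_{w[m]}\le\val p_{w[m]}(UD)=\mu_m$. Since $G_m(h)$ is connected, Lemma \ref{lem:W} extends the equality $\val p_I(UD)=h_I$ from $I=w[m]$ to all $m$-subsets. Also, strictness of \eqref{eq:S} along $w$ gives $\mu_{m-1}+\mu_{m+1}>2\mu_m$, so the $\lambda_m$ are distinct.

Conversely, suppose that the flag minors of $UD$ have valuations $h$. There is an upper unitriangular $R$ over $\Ocal$ such that $UR$ is $w$-triangular. Then $R'=D^{-1}RD$ is upper unitriangular over $\Ocal$, and $UDR'$ is $w$-triangular. Lemma \ref{lem:flag} proves the claim.

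For Haar distributed $U$, the lattice $UD\Ocal^d$ is uniform on its $\GL_d(\Ocal)$-orbit. For distinct $\lambda_m$, this orbit has $q^{\sum_{l<m}(\lambda_m-\lambda_l)}\prod_{j=1}^d\frac{1-q^{-j}}{1-q^{-1}}$ elements \cite[V.(2.9)]{Mac}. Summation by parts gives the stated exponent.
\end{proof}

\section{Tropical Gaussians on non-archimedean fields}\label{sec:general}

Entropy vectors are $\Mn$-convex over every $K$; compare \cite{ARVY}. Indeed, passing to $K(x)$ with the Gauss valuation preserves \eqref{eq:entropy} and makes the residue field infinite. Then $H(\Lambda)$ is the valuation of a flag by Theorem \ref{thm:image}, and \eqref{eq:P} follows from the Pl\"ucker relation
\[
p_{Si}p_{Sjk}\pm p_{Sj}p_{Sik}\pm p_{Sk}p_{Sij}=0 .
\]
Since $U_{2,d}$ is representable over every infinite field, Theorem \ref{thm:tail}, Proposition \ref{prop:tree} and Example \ref{ex:nullity} yield the following.

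\begin{corollary}
Let $q>1$. If $\Gamma=\Z$ and $\Bbbk$ is infinite, then $q^{-\varphi_\Lambda}$ is a tail function on $\Z^d$ for every lattice $\Lambda\subset K^d$ if and only if $q\ge d-1$. If $\Gamma$ is dense, then $q^{-\varphi_\Lambda}$ is a tail function on $\R^d$ if and only if $H(\Lambda)$ is of tree type.
\end{corollary}

\begin{example}\label{ex:dense}
Over the generalized Puiseux series in $t$, consider the lattice represented by
\[
\begin{pmatrix}1&0&0\\1&t^2&0\\1&t&t^2\end{pmatrix}.
\]
It has $h_i=0$, $h_{12}=2$, $h_{13}=h_{23}=1$ and $h_{123}=4$. Tree type would require $h_{123}=3$. So for no $q>1$ is $q^{-\varphi_\Lambda}$ the tail function of a probability measure on $\R^3$. A remark in \cite[\S5]{EM} attaches such a measure to every lattice, and uses this one as its illustration. For dense $\Gamma$, that remark holds only for lattices whose entropy vector is of tree type.
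\end{example}

We turn to Gaussian valuations. The proof of part (i) below uses simultaneous diagonalization, as does the proof of Theorem \ref{thm:EM}. Part (iii) is akin to the classifications of invariant random sequences and matrices over local fields in \cite{ER,BQ}.

\begin{proof}[Proof of Theorem \ref{thm:kac}]
(i) Fix $v$. Call a row operation \emph{allowed} if it adds $c$ times row $i$ to another row $l$, where $\val c+v_i\ge v_l$. Its inverse is also allowed. By the ultrametric inequality, allowed operations preserve the event $\{V\ge v\}$ and each of the numbers
\[
\varphi_m(v)=\max_{|I|=|J|=m}\big(v_I-\val\det A_{I\times J}\big).
\]
Column operations in $\GL_d(\Ocal)$ preserve these numbers too.

Choose an entry maximizing $v_i-\val A_{ij}$. Clear the rest of column $j$ by allowed operations, clear the rest of row $i$ by column operations over $\Ocal$, and repeat on the remaining submatrix. After a permutation of columns we obtain $RAU=\diag(c_1,\dots,c_d)$, where $R$ is a product of allowed operations and $U\in\GL_d(\Ocal)$.

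The rows of $RA$ are $c_ix_i$, where the rows $x_i$ of $U^{-1}$ form an $\Ocal$-basis. So $\Prob(V\ge v)=\prod_iF(s_i)$ with $s_i=v_i-\val c_i$. The diagonal form shows that $\varphi_m(v)$ is the sum of the $m$ largest $s_i$. This proves (i).

(ii) The valuation $\nu(x)=\gamma+\min_i\val x_i$ is Gaussian with marginal $\delta_\gamma$. Conversely, let $\nu$ be Gaussian, and put $Y=\nu(e_1)$ and $Y'=\nu(e_2)$.

Suppose that $\Bbbk$ is infinite. Take $a_1,\dots,a_n\in\Ocal$ with distinct residues, and put $Y_l=\nu(e_1+a_le_2)$. Any two of the vectors $e_1+a_le_2$ form a basis of $\Ocal^2$. So each pair $(Y_l,Y_{l'})$ has the law of $(Y,Y')$, and its minimum is the minimum of $\nu$ on $\Ocal^2$. Hence at least $n-1$ of the $Y_l$ coincide. Averaging over pairs gives $\Prob(Y=Y')\ge1-2/n$. As $n$ is arbitrary and $Y,Y'$ are independent, $\rho$ is a Dirac measure.

Suppose that $\Gamma$ is dense, and take $a$ with $\val a=\varepsilon>0$. The variable $\nu(e_1+ae_2)$ has law $\rho$. It equals $\min(Y,Y'+\varepsilon)$ unless $Y=Y'+\varepsilon<\infty$. Therefore
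\[
F(t)\le F(t)F(t-\varepsilon)+\Prob(Y=Y'+\varepsilon<\infty).
\]
Let $\varepsilon$ decrease strictly to $0$ along a sequence. The events on the right are pairwise disjoint, so their probabilities tend to $0$. Since $F$ is left-continuous, we get $F\le F^2$. So $F$ takes only the values $0$ and $1$.

(iii) Given $(\gamma_j)$, let the $Z_{ij}$ be independent and uniform on the valuation ring of the completion of $K$, which is a local field. Then
\[
\nu(x)=\inf_j\Big(\gamma_j+\val\sum_ix_iZ_{ij}\Big)
\]
is Gaussian with the stated marginal. Theorem \ref{thm:EM} gives the stated tail function for this $\nu$. By (i), the same formula holds for every Gaussian valuation with this marginal.

Conversely, let $\nu$ be Gaussian and let $\pi$ be a uniformizer. The submodule $L_t=\{x\in\Ocal^n:\nu(x)\ge t\}$ contains $\pi^N\Ocal^n$ for large $N$. So it has finite index $q^{\ell_n(t)}$ in $\Ocal^n$. Fix representatives of $\Ocal^n/\pi^N\Ocal^n$, and let $\theta_N$ be the proportion of them that lie in $L_t$. Then $\theta_N\to q^{-\ell_n(t)}$ as $N\to\infty$.

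Two representatives with linearly independent reductions extend to an $\Ocal$-basis. The proportion of such pairs tends to $1$ as $n\to\infty$, uniformly in $N\geq1$. Hence $\E\theta_N\to F(t)$ and $\E\theta_N^2\to F(t)^2$, uniformly in $N$. By dominated convergence, the first two moments of $q^{-\ell_n(t)}$ have the same limits. Thus $q^{-\ell_n(t)}\to F(t)$ in probability. It follows that $f=-\log_qF$ takes values in $\{0,1,\dots,\infty\}$, and that $\ell_n(t)\to f(t)$ in probability.

For $s<t$, multiplication by $\pi$ embeds $L_{s-1}/L_{t-1}$ in $L_s/L_t$. Comparing lengths and letting $n\to\infty$ gives
\[
f(s)-f(s-1)\le f(t)-f(t-1)\qquad\text{whenever }f(t)<\infty .
\]
Define $g(t)=f(t)-f(t-1)$ if $f(t)<\infty$, and $g(t)=\infty$ otherwise. Then $g$ is nondecreasing, with values in $\{0,1,\dots,\infty\}$. It is left-continuous because $f$ is left-continuous and nondecreasing. Since $F(t)\to1$ as $t\to-\infty$, both $f$ and $g$ vanish for sufficiently negative $t$.

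Put $\gamma_j=\sup\{t:g(t)<j\}$. Then $g(t)=\#\{j:\gamma_j<t\}$, and
\[
f(t)=\sum_{i\ge0}g(t-i)=\sum_{j\ge1}\max(0,\lceil t-\gamma_j\rceil).\qedhere
\]
\end{proof}

\section{Conclusion}

The tail formula for local field Gaussians defines a law on $\Z^d$ for every integer $\Mn$-convex function once $q\ge d-1$. Over a dense value group it defines a law only for functions of tree type. Independence in all orthonormal frames produces a non-degenerate law only when the completion of $K$ is local, so a notion of Gaussian measure on other fields must give up that property.

The entropy vectors in the interior of $\Scal_d$ are the valuations of flags that lie there, over every field. We have not described the image of $H$ at boundary points with $c(h)>|\Bbbk|$. Theorem \ref{thm:image}(iii) shows that flags over $K$ do not always suffice at such points. For $3\le q<d-1$, it would also be interesting to turn the criterion of Theorem \ref{thm:tail}(i) into a structural description like those for $q<3$.

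\end{document}
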